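# Cycle Lengths Determine the Diagonal Dominance Needed to Estimate Graphical Models under Total Positivity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the regularized maximum likelihood estimator of Wang and Uhler for Gaussian distributions that are multivariate totally positive of order two (MTP₂). Its guarantees assume that the precision matrix is diagonally dominant by a factor of $1+\sqrt2$, whatever its graph. We ask how much dominance a given graph needs, and find the exact answer for every graph. If the shortest chordless cycle of length at least four has length $\ell$, the threshold for sparsistency is the root $\gamma_\ell$ of $\gamma^{-1}+\gamma^{-(\ell-3)}=1$. The only possible thresholds are therefore $2,\ 1.618\ldots,\ 1.465\ldots,\ \dots$ and their limit $1$. Above the threshold, the guarantees hold in high dimensions with no dependence on the degrees. The same sequence, indexed by two other cycle lengths, gives the exact thresholds for a nested regularization path and for the maximum weight spanning forest to consist of true edges. In contrast, graphical lasso needs a factor of at least $2$ on every graph that is not a disjoint union of cliques.

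## 1 Introduction

The graph of a Gaussian graphical model is the support of its precision matrix $K^*$. The standard way to estimate it from a sample covariance or correlation matrix $S$ is *graphical lasso* [15]:

$$\underset{K}{\text{maximize}}\ \ \log\det K-\operatorname{trace}(KS)-\lambda\sum_{i\ne j}|K_{ij}|. \tag{1}$$

This program finds the correct graph under an incoherence condition [10], and without one it can fail on four variables [9].

A Gaussian distribution is MTP₂ exactly when $K^*$ is an *M-matrix*, that is, a symmetric positive definite matrix with nonpositive off-diagonal entries. For such distributions, Wang and Uhler [13] proposed

$$\hat K^\lambda:=\underset{K\text{ an M-matrix}}{\operatorname{argmax}}\ \ \log\det K-\operatorname{trace}(KS)+\lambda\sum_{i,j}K_{ij}. \tag{2}$$

The last term penalizes the off-diagonal entries but *rewards* the diagonal. Call $K$ *$\gamma$-strictly diagonally dominant* ($\gamma$-SDD) if $K_{ii}>\gamma\sum_{j\ne i}|K_{ij}|$ for all $i$. For $\gamma=1+\sqrt2$, three guarantees are obtained in [13]: the estimator is sparsistent, its edge sets shrink as $\lambda$ grows, and the maximum weight spanning forest (MWSF) of $(K^*)^{-1}$ lies in the true graph. An example there shows that $\gamma=1$ is too weak for the second guarantee.

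This hypothesis treats a tree and a dense graph alike. We ask instead how much dominance *a given graph* needs. The answer involves the numbers $\gamma_\ell>1$ defined by

$$\gamma_\ell^{-1}+\gamma_\ell^{-(\ell-3)}=1\qquad(\ell\ge4), \tag{3}$$

together with their limit $\gamma_\infty:=1$.

| $\ell$ | 4 | 5 | 6 | 7 | 8 | $\infty$ |
|---|---|---|---|---|---|---|
| $\gamma_\ell$ | 2 | 1.618 | 1.466 | 1.380 | 1.325 | 1 |

We prove the following for every graph.

- The exact threshold for sparsistency is $\gamma_\ell$, where $\ell$ is the length of the shortest induced cycle other than a triangle. Above it, of order $\log p$ samples suffice for a fixed minimal edge strength (Section 3).
- The exact threshold for nested edge sets, on the graph and all its subgraphs, is $\gamma_\ell$, where $\ell$ is the length of the shortest cycle other than a triangle (Section 4.1).
- The exact threshold for the MWSF is $\gamma_\ell$, where $\ell$ is the length of the shortest cycle whose vertices do not form a clique (Section 4.2).
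- No other weight on the diagonal gives a smaller sparsistency threshold than the weight in (2) (Section 5).

Graphs can also be recovered without dominance by other means, including non-convex or multi-stage penalties [8, 14], sign tests [12] and greedy selection [5]. Those results do not describe the solutions of (2). For convex likelihood methods, incoherence conditions have been evaluated on particular graphs such as stars and diamonds [2, 9, 10], and chordal structure has been used to compare (1) with thresholding [4]. The idea that long cycles and decay of correlations help structure learning appears in [1], as a sufficient condition for a testing procedure. We know of no earlier result that determines the threshold graph by graph.

Our proofs use the interpolation between population and sample problems from [13]. They also use a discrete form of Dynkin's formula for several Markov processes [3, 11]. The new ingredient is a sharp bound on the corner terms of that formula in terms of cycle lengths.

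## 2 Problem setup and notation

Let $K^*$ be a $p\times p$ M-matrix with inverse $\Sigma^*$ and graph $G^*=([p],E^*)$, and let $\hat E^\lambda$ be the edge set of $\hat K^\lambda$. We write $J$ for the all-ones matrix. Matrix inequalities and the norm $\|\cdot\|_\infty$ are entrywise.

We say that an M-matrix $K$ *solves the input* $S'$ if

$$K^{-1}\ge S',\quad\text{with equality wherever }K_{ij}\ne0. \tag{4}$$

By strict concavity and the Karush–Kuhn–Tucker conditions (compare [6, Proposition 2.2]), $K=\hat K^\lambda$ if and only if $K$ solves the input $S-\lambda J$.

Our guarantees hold for any symmetric $S$ and depend on it through $\delta:=\|S-\Sigma^*\|_\infty$. For the sample covariance matrix of $n\ge C_\tau\log p$ Gaussian observations, [10, Lemma 1] and a union bound give $\delta\le C_\tau\max_i\Sigma^*_{ii}\sqrt{\log p/n}$ with probability at least $1-p^{-\tau}$. When $\Sigma^*$ is a correlation matrix, the same rate follows for the sample correlation matrix. It also holds for the rank-based matrix used with transelliptical data [7].

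**Definition 2.1.** A *hole* is an induced cycle of length at least four. For a graph $G$, let

- $h(G)$ be the length of a shortest hole;
- $c(G)$ be the length of a shortest cycle whose vertices do not form a clique;
- $g(G)$ be the length of a shortest cycle with at least four vertices.

Each is $\infty$ if there is no such cycle.

Thus $4\le g\le c\le h$. The graphs with $h=\infty$ are the chordal graphs, and those with $c=\infty$ are the block graphs. For $\ell\in\{4,5,\dots,\infty\}$ and $\gamma>\gamma_\ell$, put

$$\rho:=1/\gamma,\qquad \phi:=\rho+\rho^{\ell-3}<1,\qquad \eta:=(1-\rho)^2(1-\phi), \tag{5}$$

where $\rho^\infty=0$.

For an M-matrix $K$ with inverse $\Sigma$, write $K=D(I-P)$, where $D$ is the diagonal part of $K$. Then $P\ge0$, and $K$ is $\gamma$-SDD exactly when all row sums of $P$ are less than $\rho$. In that case $\Sigma=\sum_{k\ge0}P^kD^{-1}$, so

$$1\le K_{ii}\Sigma_{ii}\le\frac1{1-\rho},\qquad \Sigma_{ij}\ge\frac{|K_{ij}|}{K_{ii}K_{jj}}. \tag{6}$$

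Finally, $u\simeq v$ means that $u$ and $v$ are equal or adjacent in the graph of $K$. We let $T$ be the set of ordered pairs with $u\simeq v$, and $N$ its complement.

## 3 Consistency guarantees

We first give a high-dimensional guarantee above $\gamma_{h(G^*)}$, and then show that this constant is exact for every graph.

### 3.1 Statistical consistency of $\hat K^\lambda$

Let $\kappa:=\min\{|K^*_{ij}|/(K^*_{ii}K^*_{jj}):K^*_{ij}\ne0\}$, where the diagonal entries are included.

**Theorem 3.1** (consistency guarantee). *Let $\gamma>\gamma_\ell$. There is a constant $C$, depending only on $\gamma$ and $\ell$, with the following property. If $K^*$ is a $\gamma$-SDD M-matrix with $h(G^*)\ge\ell$, and $\lambda>0$ satisfies $C\delta\le\lambda\le\kappa/C$, then $\hat K^\lambda$ exists and*

$$\hat E^\lambda=E^*,\qquad |\hat K^\lambda_{ij}-K^*_{ij}|\le32\,\lambda K^*_{ii}K^*_{jj}\quad\text{for all }i,j.$$

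**Remark 3.2.** Suppose that $\Sigma^*$ is a correlation matrix with smallest nonzero partial correlation $r_{\min}$. Then (6) gives $\kappa\ge(1-\rho)r_{\min}$. Hence $n\gtrsim r_{\min}^{-2}\log p$ samples suffice, whatever the degrees and clique sizes. On a chordal graph, any fixed $\gamma>1$ is enough.

All proofs are in the appendices. They rest on a lemma about the Isserlis matrix $H=\Sigma\otimes\Sigma$. For a matrix $F$, let $\mathcal W(F)$ be the matrix $W$ with

$$W_T=F_T,\qquad (KWK)_N=0. \tag{7}$$

It exists and is unique because $(K\otimes K)_{NN}$ is positive definite, and it is symmetric if $F$ is. Equivalently, $W_N=H_{NT}H_{TT}^{-1}F_T$. Incoherence requires the map $F_T\mapsto W_N$ to contract the sup norm. We need only that it is bounded and that it contracts the single direction $J$.

**Lemma 3.3.** *Let $\gamma>\gamma_\ell$, and let $K$ be a $\gamma$-SDD M-matrix whose graph $G$ has $h(G)\ge\ell$. Then:*

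*(a) $0\le\mathcal W(J)_{ij}\le1-\eta$ for all $(i,j)\in N$;*

*(b) $\|\mathcal W(F)\|_\infty\le(2/\eta)\|F\|_\infty$ for all $F$;*

*(c) if also $c(G)\ge\ell$, then $(K\mathcal W(J)K)_{ij}\ge\eta K_{ii}K_{jj}$ for every edge $ij$.*

### 3.2 The exact threshold of a graph

Fix $p$ and draw $n\to\infty$ observations from $\mathcal N(0,\Sigma^*)$. We call an estimator *sparsistent at $K^*$* if, for some tuning parameters $\lambda_n\ge0$, it converges to $K^*$ in probability and has edge set $E^*$ with probability tending to one. The $\lambda_n$ may depend on the data and on $K^*$. Unless stated otherwise, $S$ is here the sample covariance matrix.

**Theorem 3.4.** *Let $G$ be any graph and let $\gamma\ge1$. The estimator (2) is sparsistent at every $\gamma$-SDD M-matrix with graph $G$ if and only if*

$$\gamma\ge\gamma_{h(G)}.$$

*Moreover, whenever $1\le\gamma<\gamma_\ell$, there is a correlation matrix $\Sigma^*$ whose inverse is a $\gamma$-SDD M-matrix with $h(G^*)=\ell$, such that (2) applied to the sample correlation matrix is not sparsistent.*

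For example, the threshold is $2$ for the square grid, the golden ratio for the Petersen graph, and $1.465\ldots$ for the hexagonal grid. It does not depend on how many holes there are or on how they overlap.

## 4 Robustness guarantees

We now consider the whole regularization path, and then the spanning forest, which needs no tuning.

### 4.1 Robustness of $\hat K^\lambda$ along the regularization path

Edges disappear as $\lambda$ grows, and a cycle that loses its chords becomes a hole. For this reason $g$ takes the place of $h$. Let $M^*:=\max_iK^*_{ii}$.

**Theorem 4.1** (robustness guarantee). *Let $\gamma>\gamma_\ell$, and let $K^*$ be a $\gamma$-SDD M-matrix with $g(G^*)\ge\ell$. If $8\delta/\eta^2\le\lambda\le\tilde\lambda<\min_iS_{ii}$, then $\hat K^\lambda$ and $\hat K^{\tilde\lambda}$ exist, are $\gamma$-SDD, and satisfy*

$$K^*_{ij}\le\hat K^\lambda_{ij}\le\hat K^{\tilde\lambda}_{ij}\le0\qquad(i\ne j).$$

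*In particular, $\hat E^{\tilde\lambda}\subseteq\hat E^\lambda\subseteq E^*$. If also $\lambda\le1/(4M^*)$, then $\|\hat K^\lambda-K^*\|_\infty\le32(1-\rho)^{-2}M^{*2}\lambda$.*

No lower bound on the edge weights is needed here. The dominance constant is again exact.

**Proposition 4.2.** *Let $G$ be any graph, let $\gamma\ge1$, and take $S=\Sigma^*$. The sets $\hat E^\lambda$ decrease on $0\le\lambda<\min_iS_{ii}$ for every $\gamma$-SDD M-matrix $K^*$ whose graph is a subgraph of $G$ if and only if $\gamma\ge\gamma_{g(G)}$.*

**Remark 4.3.** The graph in the non-monotone example of [13, Remark 4.3] contains the hole $1,2,3,5$. The entry that becomes nonzero there is $(2,5)$, a chord of this hole.

### 4.2 The MWSF of inverse M-matrices

An MWSF of a symmetric matrix is a forest of largest total weight formed from its positive off-diagonal entries. In [13], its inclusion in the true graph is deduced from monotonicity of the path. A direct argument needs less.

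**Theorem 4.4.** *(a) Let $\gamma>\gamma_\ell$, and let $K$ be a $\gamma$-SDD M-matrix whose graph $G$ has $c(G)\ge\ell$. For every partition $[p]=A\cup B$ and all non-adjacent $i\in A$, $j\in B$,*

$$\Sigma_{ij}\le(1-\eta)\max_{u\in A,\,v\in B}\Sigma_{uv}.$$

*(b) Let $G$ be any graph and let $\gamma\ge1$. Every MWSF of $K^{-1}$ is a subgraph of $G$, for every $\gamma$-SDD M-matrix $K$ with graph $G$, if and only if $\gamma\ge\gamma_{c(G)}$.*

**Corollary 4.5.** *Suppose that $K^*$ satisfies the assumptions of Theorem 4.4(a), that $G^*$ is connected, and that $2\delta<\eta\kappa$. Then every MWSF of $S$ is a spanning tree of $G^*$.*

## 5 Comparison of $\hat K^\lambda$ to graphical lasso

To isolate the effect of the diagonal reward, fix $\beta\in\mathbb R$ and consider

$$\underset{K}{\text{maximize}}\ \ \log\det K-\operatorname{trace}(KS)-\lambda\sum_{i\ne j}|K_{ij}|+\beta\lambda\sum_iK_{ii}, \tag{8}$$

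with or without the M-matrix constraint. Graphical lasso has $\beta=0$, and (2) has $\beta=1$.

**Theorem 5.1.** *Let $\gamma\ge1$, and suppose that either version of (8) is sparsistent at every $\gamma$-SDD M-matrix with graph $G$. Then $\gamma\ge\gamma_{h(G)}$. If $\beta<1$ and $G$ is not a disjoint union of cliques, then also*

$$\gamma\ge1+\sqrt{1-\beta}.$$

*For $\beta=1$, Theorem 3.1 holds for both versions.*

Thus $\beta=1$ is optimal on all graphs simultaneously, and it is the smallest weight with this property. Graphical lasso, even with the sign constraint, needs $\gamma\ge2$ already on a path with three vertices. That obstruction for $\beta=0$ is the known computation for star graphs [2, Example 2].

## 6 Extension to matrices that are not diagonally dominant

Diagonal dominance depends on the units of the variables. In fixed dimension, suitable units can be learned from the data. Let $\omega$ be the spectral radius of the matrix of partial correlations, taken with zero diagonal. Every M-matrix has $\omega<1$. Define $\hat P$ from $S^{-1}$ as $P$ was defined from $K$.

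**Corollary 6.1.** *Replace the last term of (2) by $\lambda\,\hat v^TK\hat v$, where $\hat v:=(I-\gamma_\ell\hat P)^{-1}\mathbf 1$. The resulting estimator is sparsistent at every M-matrix with $h(G^*)\ge\ell$ and $\omega+\omega^{\ell-3}<1$. For $\ell=\infty$, this includes every M-matrix with a chordal graph.*

## 7 Discussion

For each of the three guarantees of [13], the dominance that a graph requires is determined by one cycle length through the same equation (3). Our sufficient conditions apply to covariance and correlation matrices alike. The lower bounds for a *prescribed* graph use unequal variances. For standardized variables, Theorem 3.4 shows that $\gamma_\ell$ is exact over the class of graphs with $h=\ell$, but an individual graph may need less. Its threshold remains open, as do the thresholds for precision matrices with entries of both signs.

## A Theoretical analysis in Section 3

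### A.1 Notation and preliminary lemmas

Let $\gamma>\gamma_\ell$, and let $K=D(I-P)$ be a $\gamma$-SDD M-matrix with graph $G$. Fix $V_1,V_2\subseteq[p]$, and let $P_1,P_2$ be the corresponding principal submatrices of $P$.

Let $X$ and $Y$ be independent Markov chains started at $i\in V_1$ and $j\in V_2$, with transition matrices $P_1/\rho$ and $P_2/\rho$. At each step a chain dies with the remaining probability, which is positive. The last times $\sigma_X,\sigma_Y$ at which the chains are alive are almost surely finite.

For $z=(s,t)\in\mathbb Z_{\ge0}^2$, put $|z|=s+t$. For a $V_1\times V_2$ matrix $W$, put $W[z]=W_{X_sY_t}$ if both chains are alive at these times, and $W[z]=0$ otherwise. Define

$$Q:=\{(s,t)\ne(0,0):\ s\le\sigma_X,\ t\le\sigma_Y,\ X_s\simeq Y_t\}.$$

List the coordinatewise minimal points of $Q$ as $z_r=(a_r,b_r)$, with $a_1<\dots<a_k$ and $b_1>\dots>b_k$; possibly $k=0$. The *corners* are $w_r:=(a_{r+1},b_r)$ for $1\le r<k$. Let $R$ be the set of points of $\mathbb Z_{\ge0}^2$ that dominate no point of $Q$. It contains the origin and the pairwise disjoint rectangles

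$$\Pi_r:=[a_r,a_{r+1})\times[b_{r+1},b_r),\qquad 1\le r<k.$$

Let $\pi$ be the probability measure $\pi(z)=(1-\rho)^2\rho^{|z|}$ on $\mathbb Z_{\ge0}^2$. Then $(1-\rho)^2\le\pi(R)\le1$.

The first lemma is the form of Dynkin's formula [3, 11] that we need.

**Lemma A.1.** *With $\Lambda:=(I-P_1)W(I-P_2)^T$, we have*

$$W_{ij}=\mathbb E\Big[\sum_{z\in R}\rho^{|z|}\Lambda[z]+\sum_r\rho^{|z_r|}W[z_r]-\sum_r\rho^{|w_r|}W[w_r]\Big]. \tag{9}$$

*Moreover, almost surely,*

$$1=\pi(R)+\sum_r\rho^{|z_r|}-\sum_r\rho^{|w_r|}. \tag{10}$$

*Proof.* A point outside $R$ dominates $z_r$ for a nonempty interval of indices $r$. It dominates $w_r$ exactly when it dominates both $z_r$ and $z_{r+1}$. Hence, for any summable $\mu$ and $\bar\mu(z):=\sum_{z'\ge z}\mu(z')$,

$$\bar\mu(0,0)=\mu(R)+\sum_r\bar\mu(z_r)-\sum_r\bar\mu(w_r).$$

Taking $\mu=\pi$ gives (10). For (9), take the finitely supported function $\bar\mu(z)=\rho^{|z|}W[z]$, which corresponds to

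$$\mu(s,t)=\bar\mu(s,t)-\bar\mu(s+1,t)-\bar\mu(s,t+1)+\bar\mu(s+1,t+1).$$

The histories of $X$ up to time $s$ and of $Y$ up to time $t$ determine whether $z=(s,t)$ lies in $R$. Given these histories, $\mu(z)$ has conditional mean $\rho^{|z|}\Lambda[z]$. Since $|\mu(z)|\le4\rho^{|z|}\|W\|_\infty$, we may take expectations term by term. □

Call the corner $w_r$ *long* if $(a_{r+1}-a_r)+(b_r-b_{r+1})+2\ge\ell$. If $\ell=\infty$, no corner is long.

**Lemma A.2.** $\ \sum_{w_r\text{ long}}\rho^{|w_r|}\le\phi\,\pi(R)$.

*Proof.* Let $w_r$ be long, and put $a=a_{r+1}-a_r\ge1$ and $b=b_r-b_{r+1}\ge1$. By convexity, $\rho^a+\rho^b\le\rho+\rho^{a+b-1}\le\phi$. Therefore

$$\rho^{a+b}=(1-\rho^a)(1-\rho^b)-(1-\rho^a-\rho^b)\le\phi\,(1-\rho^a)(1-\rho^b).$$

Multiplying by $\rho^{a_r+b_{r+1}}$ gives $\rho^{|w_r|}\le\phi\,\pi(\Pi_r)$. Now sum over the disjoint rectangles $\Pi_r\subseteq R$. □

**Lemma A.3.** *Let $u\not\simeq v$, and let $A',B'$ be disjoint sets of vertices. Suppose that $u$ and $v$ are connected both within $A'\cup\{u,v\}$ and within $B'\cup\{u,v\}$. Then $c(G)\le|A'|+|B'|+2$. If no edge joins $A'$ to $B'$, then also $h(G)\le|A'|+|B'|+2$.*

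*Proof.* Take a shortest path from $u$ to $v$ in each of the two induced subgraphs. Their interiors are nonempty and disjoint, so they form a cycle through the non-adjacent vertices $u,v$. Both paths are induced, so any chord of this cycle joins $A'$ to $B'$. □

### A.2 Proof of Lemma 3.3

Take $V_1=V_2=[p]$. Assume either that $(i,j)\in N$, or that $ij$ is an edge and $c(G)\ge\ell$. Call the corner $w_r$ *open* if $X_{a_{r+1}}\not\simeq Y_{b_r}$.

We claim that every open corner is long. Put

$$u=X_{a_{r+1}},\quad v=Y_{b_r},\quad A'=\{X_s:a_r\le s<a_{r+1}\},\quad B'=\{Y_t:b_{r+1}\le t<b_r\}.$$

Since $z_r,z_{r+1}\in Q$, we have $X_{a_r}\simeq v$ and $u\simeq Y_{b_{r+1}}$. Hence $u$ and $v$ are connected through $A'$ and through $B'$. Since $\Pi_r$ does not meet $Q$, the only pair in $A'\times B'$ that can belong to $T$ is $(i,j)$. As $i\ne j$, the sets $A'$ and $B'$ are disjoint. If $(i,j)\in N$, no edge joins them either. Lemma A.3 proves the claim in both cases. By Lemma A.2,

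$$\sum_{w_r\text{ open}}\rho^{|w_r|}\le\phi\,\pi(R). \tag{11}$$

Let $W=\mathcal W(F)$. The matrix $\Lambda=D^{-1}KWKD^{-1}$ vanishes on $N$, so the first sum in (9) reduces to its term at the origin, $\Lambda_{ij}$.

(a) Take $F=J$, and let $U=J-W$, which vanishes on $T$. Subtracting (9) from the expectation of (10) gives

$$U_{ij}+\Lambda_{ij}=\mathbb E\Big[\pi(R)-\sum_{w_r\text{ open}}\rho^{|w_r|}U[w_r]\Big]. \tag{12}$$

On $N$ we have $\Lambda_{ij}=0$, so $U_N$ is a fixed point of the affine map of $\mathbb R^N$ defined by the right-hand side. By (11), this map is a contraction in the sup norm. It sends $[0,1]^N$ into $[\eta,1]^N$, because $(1-\phi)\pi(R)\ge\eta$. Its unique fixed point therefore lies in $[\eta,1]^N$.

(b) Let $\|F\|_\infty\le1$. The $a_r$ are distinct, so $\sum_r\rho^{|z_r|}$ and $\sum_r\rho^{|w_r|}$ are each at most $1/(1-\rho)$. We have $|W[z]|\le1$ at each $z_r$ and at each corner that is not open. Thus (9) and (11) give

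$$\|W_N\|_\infty\le\frac2{1-\rho}+\phi\|W_N\|_\infty,$$

and hence $\|W\|_\infty\le2/\eta$.

(c) For an edge $ij$ we have $U_{ij}=0$. By (a) and (11), the right-hand side of (12) is at least $\eta$. Hence $\Lambda_{ij}\ge\eta$. □

### A.3 Proof of Theorem 3.1

We first extend Lemma 3.3 to directions close to $J$.

**Lemma A.4.** *Let $K$ be as in Lemma 3.3. Let $F$ be symmetric with $\|F-J\|_\infty\le\alpha:=\eta^2/8$, and let $W=\mathcal W(F)$. Then $0\le F-W\le2J$ and $|(KWK)_{ij}|\le8K_{ii}K_{jj}$ for all $i,j$. If also $c(G)\ge\ell$, then the off-diagonal entries and the row sums of $KWK$ are nonnegative.*

*Proof.* By Lemma 3.3(b), $\|W-\mathcal W(J)\|_\infty\le\eta/4$. By Lemma 3.3(a), it follows that $-\eta/4\le W_{ij}\le1-3\eta/4$ on $N$. This gives the bounds on $F-W$, and also $\|W\|_\infty\le1+\alpha$.

By diagonal dominance, $|(KZK)_{ij}|\le4K_{ii}K_{jj}\|Z\|_\infty$ for every matrix $Z$. Taking $Z=W$ bounds $KWK$. If $c(G)\ge\ell$, taking $Z=W-\mathcal W(J)$ and using Lemma 3.3(c) shows that $KWK$ is nonnegative on edges. It vanishes on $N$.

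For the row sums, let $V=KW$. On $T$,

$$V_{ij}\ge K_{ii}\big(1-\alpha-\rho(1+\alpha)\big)\ge0.$$

On $N$, the equation $(VK)_{ij}=0$ reads $V_{ij}=\sum_kP_{jk}V_{ik}$. A negative minimal entry of $V$ would therefore satisfy $V_{ij}\ge\rho V_{ij}$, which is impossible. Thus $V\ge0$, and $KWK\mathbf 1=V(K\mathbf 1)\ge0$. □

Fix $T$ and a symmetric matrix $F$. On the positive definite matrices that vanish on $N$, consider the smooth differential equation

$$\dot K=K\,\mathcal W(F)\,K, \tag{13}$$

where $\mathcal W$ is computed from the current $K$ and the fixed set $T$. Along a solution $K(\nu)$, for any matrix $S_0$,

$$\frac{d}{d\nu}\Big(K(\nu)^{-1}-(S_0-\nu F)\Big)=F-\mathcal W(F). \tag{14}$$

The right-hand side vanishes on $T$. Suppose that $K(0)$ has support $T$ and solves the input $S_0$. Then $K(\nu)$ solves the input $S_0-\nu F$ for as long as it keeps support $T$ and satisfies the assumptions of Lemma A.4.

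*Proof of Theorem 3.1.* Choose $\varepsilon\in(0,1)$ such that $\gamma':=\gamma(1-\varepsilon)/(1+\varepsilon)>\gamma_\ell$. Let $\alpha'$ be the constant of Lemma A.4 for $\gamma'$, and put $C=\max(1/\alpha',64/\varepsilon)$. Every symmetric matrix in the compact box

$$|K_{ij}-K^*_{ij}|\le\varepsilon|K^*_{ij}|\qquad(i,j\in[p])$$

is a $\gamma'$-SDD M-matrix with graph $G^*$.

Let $F=J-(S-\Sigma^*)/\lambda$, so that $\|F-J\|_\infty\le\alpha'$. Solve (13) from $K(0)=K^*$. Inside the box, Lemma A.4 gives $|\dot K_{ij}|\le32K^*_{ii}K^*_{jj}$. For $(i,j)\in T$ we have

$$32\lambda K^*_{ii}K^*_{jj}\le\tfrac{\varepsilon}{2}|K^*_{ij}|,$$

so the solution exists and remains in the box up to time $\lambda$. Hence $K(\lambda)$ solves the input $\Sigma^*-\lambda F=S-\lambda J$. It therefore equals $\hat K^\lambda$, and both conclusions follow. □

### A.4 Proof of Theorem 3.4

Suppose that $\gamma\ge\gamma_{h(G)}$. Dominance is a strict inequality, so each $\gamma$-SDD matrix is $\gamma'$-SDD for some $\gamma'>\gamma_{h(G)}$. Theorem 3.1 with $\lambda_n=n^{-1/4}$ then gives sparsistency.

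We prove the converse for the whole family (8). Put $F_\beta:=J+(\beta-1)I$. The next lemma is the usual argument for the necessity of an incoherence condition; compare [2, 9].

**Lemma A.5.** *Suppose that at the M-matrix $K^*$ we have $\mathcal W(F_\beta)_{ij}>1$ for some $(i,j)\in N$. Then neither version of (8) is sparsistent at $K^*$. If $\Sigma^*$ has unit diagonal, this also holds for the sample correlation matrix.*

*Proof.* On symmetric matrices vanishing on $N$, the map $K\mapsto(K^{-1})_T$ has the invertible derivative $-H_{TT}$. Near $K^*$ we can therefore write $(K^{-1})_{ij}=\Phi((K^{-1})_T)$ with $\Phi$ smooth. The derivative of $\Phi$ in the direction $F_T$ is $\mathcal W(F)_{ij}$. Choose a ball around $\Sigma^*_T$ on which the derivative in the direction $(F_\beta)_T$ exceeds $1$.

Suppose that $S_T$ lies in this ball, and that for some $\lambda\ge0$ the solution $\hat K$ has graph $G^*$ and is sufficiently close to $K^*$. Its entries on edges are then negative. The optimality conditions give $(\hat K^{-1})_T=(S-\lambda F_\beta)_T$, which lies in the ball, and

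$$S_{ij}-\lambda\le(\hat K^{-1})_{ij}=\Phi\big((S-\lambda F_\beta)_T\big)\le\Phi(S_T)-\lambda. \tag{15}$$

The last inequality is strict if $\lambda>0$. Sparsistency would thus force $\mathbb P(\Phi(S_T)\ge S_{ij})\to1$.

However, the distinct entries of $\sqrt n(S-\Sigma^*)$ have a nondegenerate centered normal limit; for correlation matrices we use only the off-diagonal entries. The function $\Phi(S_T)-S_{ij}$ vanishes at $\Sigma^*$ and has derivative $-1$ in $S_{ij}$. By the delta method, the probability above tends to $1/2$. □

*A counterexample on $G$.* Let $\ell=h(G)$ and $1\le\gamma<\gamma_\ell$, so that $\ell$ is finite. Choose $\theta\in(1/\gamma_\ell,1/\gamma)$. Then $\theta+\theta^{\ell-3}>1$. Label a shortest hole, in cyclic order, as

$$x_0,\ x_1,\ \dots,\ x_{\ell-3},\ y_0,\ y_1.$$

Define a symmetric matrix $K^\varepsilon$ by

$$K^\varepsilon_{x_sx_s}=\varepsilon^{-s},\qquad K^\varepsilon_{y_1y_1}=\varepsilon^{-1},\qquad K^\varepsilon_{x_sx_{s+1}}=-\theta\varepsilon^{-s},\qquad K^\varepsilon_{y_0y_1}=-\theta, \tag{16}$$

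with all other diagonal entries $1$ and all other off-diagonal entries $0$. Obtain $K^*$ from $K^\varepsilon$ by putting $-\varepsilon$ on the remaining edges of $G$.

As $\varepsilon\to0$, the matrix $P$ associated with either $K^\varepsilon$ or $K^*$ tends to the matrix $P^0$ whose only nonzero entries are

$$P^0_{x_sx_{s+1}}=\theta\quad(0\le s<\ell-3),\qquad P^0_{y_0y_1}=\theta.$$

Hence, for small $\varepsilon$, $K^*$ is a $\gamma$-SDD M-matrix with graph $G$.

The equations (7) on $N$ can be written as

$$W_{uv}=(PW+WP^T-PWP^T)_{uv},\qquad(u,v)\in N. \tag{17}$$

In a suitable order of the vertices, $P^0$ is strictly triangular. The system (17) at $P^0$ is then triangular with unit diagonal, so its solution depends continuously on $P$ near $P^0$.

We solve it at $P^0$ with $F=F_\beta$. Because the cycle is induced, downward induction on $s$ gives

$$W_{x_sy_1}=0,\qquad W_{x_sy_0}=\theta^{\ell-3-s}\qquad(1\le s\le\ell-3).$$

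Since $W_{x_0y_1}=1$, we obtain

$$W_{x_0y_0}=\theta W_{x_1y_0}+\theta W_{x_0y_1}-\theta^2W_{x_1y_1}=\theta^{\ell-3}+\theta>1.$$

Lemma A.5 therefore applies to $K^*$ for small $\varepsilon$, whatever the value of $\beta$.

*A correlation matrix.* Start from the cycle alone. Replace $x_s$ by a clique of size $m^s$ and $y_t$ by a clique of size $m^t$, and join consecutive cliques completely. A hole contains at most one vertex of each clique, so the resulting graph has $h=\ell$.

Let $B$ be the symmetric matrix with entries $\theta m^{-s-1}$ between the cliques of $x_s$ and $x_{s+1}$, entries $\theta/m$ between those of $y_0$ and $y_1$, entries $m^{-\ell}$ on all other edges, and zeros elsewhere. Its entries are $O(1/m)$ and its row sums are at most $\theta+O(1/m)$. By the Neumann series, the diagonal entries of $(I-B)^{-1}$ are $1+O(1/m)$. By symmetry, they are constant on each clique.

Let $\Sigma^*$ be the correlation matrix of $(I-B)^{-1}$. The matrix $P$ associated with its inverse has entries $(1+O(1/m))B_{uv}$, so this inverse is a $\gamma$-SDD M-matrix for large $m$. For cliques $a,b$, the sum $\bar P_{ab}:=\sum_{v\in b}P_{uv}$ is the same for all $u\in a$, and $\bar P\to P^0$ as $m\to\infty$.

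Solve (17) on the cycle with $\bar P$ in place of $P$ and with value $1$ on $T$. Extended to be constant on each pair of cliques, this solution satisfies (17) for $P$, so it equals $\mathcal W(J)$. Hence $\mathcal W(J)_{x_0y_0}\to\theta+\theta^{\ell-3}>1$, and Lemma A.5 applies for large $m$. □

## B Theoretical analysis in Section 4

### B.1 Proof of Theorem 4.1

**Lemma B.1.** *Let $\gamma>\gamma_\ell$. Let $K_0$ be a $\gamma$-SDD M-matrix that solves the input $S_0$ and whose graph has $g\ge\ell$. Let $F$ be symmetric with $\|F-J\|_\infty\le\eta^2/8$, and let $\nu_1\ge0$ be such that $S_0-\nu_1F$ has positive diagonal. Then, for $0\le\nu\le\nu_1$, the input $S_0-\nu F$ is solved by a $\gamma$-SDD M-matrix $K(\nu)$. This path is continuous and piecewise smooth, its off-diagonal entries are nondecreasing, and $|\dot K_{ij}|\le8K_{ii}K_{jj}$.*

*Proof.* We use induction on the number of edges of $K_0$. Solve (13) from $K_0$ within the relatively open set $\mathcal O$ of $\gamma$-SDD M-matrices with the same graph. Since $h\ge c\ge g\ge\ell$, all of Lemma A.4 applies. Thus $K(\nu)$ solves the input $S_0-\nu F$, obeys the derivative bound, and has nondecreasing off-diagonal entries. The dominance margins

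$$K_{ii}-\gamma\sum_{j\ne i}|K_{ij}|=(K\mathbf 1)_i+(\gamma-1)\sum_{j\ne i}K_{ij}$$

are nondecreasing as well. By Gershgorin's theorem, they bound the eigenvalues of $K(\nu)$ away from zero. By (6),

$$K_{ii}(\nu)\le\frac1{(1-\rho)(S_0-\nu_1F)_{ii}}.$$

The solution therefore stays in a compact set of positive definite matrices, on which the vector field (13) is bounded. Either it exists in $\mathcal O$ up to time $\nu_1$, or at some time $\nu_0\le\nu_1$ it converges to a matrix outside $\mathcal O$.

In the second case the margins of the limit are still positive. The limit is thus a $\gamma$-SDD M-matrix with fewer edges, and by continuity it solves the input $S_0-\nu_0F$. Deleting edges does not decrease $g$, so the induction hypothesis applies to it. □

*Proof of Theorem 4.1.* If $\lambda>0$, apply Lemma B.1 with $K_0=K^*$, $S_0=\Sigma^*$, $F=J-(S-\Sigma^*)/\lambda$ and $\nu_1=\lambda$. This path ends at $\hat K^\lambda$. If $\lambda=0$, then $\delta=0$ and $\hat K^\lambda=K^*$. Next apply the lemma with $K_0=\hat K^\lambda$, $S_0=S-\lambda J$, $F=J$ and $\nu_1=\tilde\lambda-\lambda$. This proves everything except the error bound.

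If $\lambda\le1/(4M^*)$, then along the first path

$$(K(\nu)^{-1})_{ii}\ge\Sigma^*_{ii}-2\lambda\ge\frac1{2M^*}.$$

By (6), $K_{ii}(\nu)\le2M^*/(1-\rho)$. Integrating the bound on $\dot K$ completes the proof. □

### B.2 Proof of Proposition 4.2

Sufficiency follows from Theorem 4.1 with $\delta=0$, since dominance is a strict inequality.

Now let $\gamma<\gamma_{g(G)}$. Let $G^*$ consist of one cycle of $G$ of length $g(G)$, with all other vertices isolated. Take the counterexample $K^*$ on $G^*$ from Appendix A.4, with $\beta=1$. For small $\lambda$ we have $\Sigma^*-\lambda J\succeq\Sigma^*/2$, so the maximizers $\hat K^\lambda$ exist and stay in a compact set of positive definite matrices. By uniqueness at $\lambda=0$, they tend to $K^*$ as $\lambda\downarrow0$.

Hence $\hat E^\lambda\supseteq E^*=\hat E^0$ for small $\lambda>0$. Equality would contradict the strict form of (15), because $\Phi(\Sigma^*_T)=\Sigma^*_{ij}$. □

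### B.3 Proof of Theorem 4.4

(a) Let $m$ be the largest entry of $\Sigma_{AB}$. We apply Lemma A.1 with $V_1=A$, $V_2=B$ and $W=\Sigma_{AB}$, and bound the three sums in (9).

The identities $(I-P)\Sigma=D^{-1}=\Sigma(I-P)^T$ give

$$(I-P_{AA})\Sigma_{AB}=P_{AB}\Sigma_{BB},\qquad \Sigma_{BB}(I-P_{BB})^T=D_{BB}^{-1}+\Sigma_{BA}(P_{BA})^T.$$

Therefore

$$\Lambda=P_{AB}D_{BB}^{-1}+P_{AB}\Sigma_{BA}(P_{BA})^T.$$

For $u\in A$, let $d_u=1-\sum_{k\in A}P_{uk}/\rho$ be the probability that $X$ dies in one step from $u$. Then $\sum_{k\in B}P_{uk}\le\rho d_u$. Define $d_v$ for $v\in B$ in the same way. For non-adjacent $u\in A$ and $v\in B$, we obtain $\Lambda_{uv}\le m\rho^2d_ud_v$. At every point of $R$ where both chains are alive, their positions are non-adjacent. Hence

$$\mathbb E\sum_{z\in R}\rho^{|z|}\Lambda[z]\le m\rho^2\sum_z\mathbb P\big(z\in R,\ (\sigma_X,\sigma_Y)=z\big)=m\rho^2\,\mathbb P(Q=\emptyset).$$

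Next, every corner is long. Indeed, $u=X_{a_r}$ and $v=Y_{b_{r+1}}$ are non-adjacent, because $(a_r,b_{r+1})\in R$. They are connected through each of the sets

$$\{X_s:a_r<s\le a_{r+1}\}\subseteq A,\qquad\{Y_t:b_{r+1}<t\le b_r\}\subseteq B.$$

These sets are disjoint, so Lemma A.3 and $c(G)\ge\ell$ apply. By (10) and Lemma A.2,

$$\sum_r\rho^{|z_r|}\le1-(1-\phi)\pi(R)\le1-\eta.$$

Finally, the sum subtracted in (9) is nonnegative, because $\Sigma\ge0$. Since $\rho^2\le1-\eta$, we conclude that

$$\Sigma_{ij}\le m\rho^2\,\mathbb P(Q=\emptyset)+m(1-\eta)\,\mathbb P(Q\ne\emptyset)\le(1-\eta)m.$$

(b) Suppose that $\gamma\ge\gamma_{c(G)}$. By strictness of dominance, part (a) applies to $K$ with some $\eta>0$. Let $ij$ be an edge of an MWSF, and let $A$ be the component of $i$ after this edge is deleted. Then $\Sigma_{ij}$ is positive and maximal across the cut $(A,A^c)$, since otherwise an exchange would give a heavier forest. By (a), $ij$ is an edge of $G$.

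Conversely, let $\ell=c(G)$ and $1\le\gamma<\gamma_\ell$. Take a cycle of length $\ell$ that contains non-adjacent vertices $u,v$. If $\ell\ge5$, this cycle is a hole. Indeed, a chord $ab$ would split it into two shorter cycles, both spanning cliques, and then $u,a,v,b$ would be a 4-cycle that is not a clique. For every $\ell\ge4$ we can thus label the cycle $x_0,\dots,x_{\ell-3},y_0,y_1$ with $x_0\not\simeq y_0$.

Choose $\theta\in(1/\gamma_\ell,1/\gamma)$ and take $K^\varepsilon$ from (16). Obtain $K$ by putting $-\zeta K^\varepsilon_{uu}K^\varepsilon_{vv}$ on the two edges $uv\in\{x_{\ell-3}y_0,\ x_0y_1\}$, and $-\zeta^2$ on the remaining edges of $G$. Let $A=\{x_0,\dots,x_{\ell-3}\}$, and let $L=(K^\varepsilon)^{-1}D$, where $D$ is the diagonal part of $K^\varepsilon$. The matrix $K^\varepsilon$ is block diagonal with respect to $(A,A^c)$. For fixed $\varepsilon$, and for $u\in A$ and $v\notin A$, expansion of the inverse gives

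$$(K^{-1})_{uv}=\zeta\big(L_{ux_{\ell-3}}L_{vy_0}+L_{ux_0}L_{vy_1}\big)+O(\zeta^2).$$

As $\varepsilon\to0$, we have $L\to(I-P^0)^{-1}$. The bracket then tends to $\theta^{\ell-3}+\theta>1$ at $(u,v)=(x_0,y_0)$. At every other pair at most one of its two terms has a nonzero limit, and that limit is at most $1$.

Choose $\varepsilon$ small and then $\zeta$ small. Then $K$ is a $\gamma$-SDD M-matrix with graph $G$, and the non-edge $x_0y_0$ is the unique heaviest pair across the cut. Its weight is positive, so it belongs to every MWSF. □

### B.4 Proof of Corollary 4.5

Every cut is crossed by an edge of $G^*$. By (6), the largest entry $m$ of $\Sigma^*$ across the cut is therefore at least $\kappa$. The largest entry of $S$ across it is at least $m-\delta>(1-\eta)m+\delta$. This entry is positive and, by Theorem 4.4(a), exceeds $S_{ij}$ for every non-edge across the cut. The exchange argument above shows that every MWSF of $S$ is connected and contains no non-edge. □

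## C Theoretical analysis in Section 5

*Proof of Theorem 5.1.* The bound $\gamma\ge\gamma_{h(G)}$ was proved for all $\beta$ in Appendix A.4.

If $G$ is not a disjoint union of cliques, it has an induced path $i,k,j$. Suppose that $\beta<1$ and $\gamma<1+\sqrt{1-\beta}$. Choose $\theta$ with $\gamma<1/\theta<1+\sqrt{1-\beta}$. Put $K^*_{kk}=1/\varepsilon$ and $K^*_{ik}=K^*_{jk}=-\theta$. Let the other diagonal entries be $1$, and put $-\varepsilon$ on the other edges of $G$.

As $\varepsilon\to0$, $P$ tends to the matrix whose only nonzero entries are $P_{ik}=P_{jk}=\theta$. So $K^*$ is $\gamma$-SDD for small $\varepsilon$. As before, (17) gives

$$\mathcal W(F_\beta)_{ij}\to2\theta-\beta\theta^2.$$

This limit exceeds $1$ because $(1/\theta-1)^2<1-\beta$. Lemma A.5 then contradicts sparsistency.

Finally, let $\beta=1$. In the proof of Theorem 3.1, equation (14) and Lemma A.4 give $0\le K(\lambda)^{-1}-(S-\lambda J)\le2\lambda J$. Hence $|(K(\lambda)^{-1})_{ij}-S_{ij}|\le\lambda$ on $N$. Together with the equalities on $T$, these are the optimality conditions of the unconstrained version of (8). □

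## D Theoretical analysis in Section 6

*Proof of Corollary 6.1.* The matrix $P$ associated with $K^*$ is similar to the matrix of partial correlations, and the hypothesis says that $\gamma_\ell\omega<1$. Hence

$$v:=(I-\gamma_\ell P)^{-1}\mathbf 1\ge\mathbf 1,\qquad \gamma_\ell Pv=v-\mathbf 1<v.$$

Thus $\operatorname{diag}(v)K^*\operatorname{diag}(v)$ is $\gamma_\ell$-SDD. Moreover, $\hat v\to v$ in probability. Put $\hat V=\operatorname{diag}(\hat v)$. There is then a fixed $\gamma>\gamma_\ell$ such that, with probability tending to one, $\hat VK^*\hat V$ is a $\gamma$-SDD M-matrix whose constant $\kappa$ is bounded away from zero.

The substitution $K'=\hat VK\hat V$ turns the modified program into (2) with the matrix $\hat V^{-1}S\hat V^{-1}$ in place of $S$. This matrix is within $O_{\mathbb P}(n^{-1/2})$ of $(\hat VK^*\hat V)^{-1}$. Theorem 3.1 is deterministic, so it applies with $\lambda_n=n^{-1/4}$ although $\hat V$ depends on the data. □
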